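\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,dsfont}

\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large \textbf{When is the $k$-nearest neighbors kernel regression estimator uniformly consistent on the whole space?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a necessary and sufficient condition for the $k$-nearest neighbors kernel estimator of a continuous regression function to be strongly uniformly consistent on all of $\R^p$, $p\geqslant 2$. The design is any density with full support, the errors are sub-Gaussian, and $k_n$ is nondecreasing with $\log n\ll k_n\ll n$. The kernel is radial, smooth and positive on the closed unit ball, and zero outside. The condition is that the regression function extend continuously to the sphere at infinity and be constant there on a family of arcs determined by the design. These arcs reduce to points exactly when the tails are rapidly varying and asymptotically spherical. On H\"older classes of order $s$ on the compactified space, the best worst-case rate that any design allows is $(\log n)^{-\min(s,2)/2}$. Nevertheless, for a design with multivariate Laplace tails, a polynomial rate is attained on a dense set of regression functions.

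\section{Introduction}

The $k$-nearest neighbors ($k$-NN) kernel estimators, studied in \cite{moore77} for a density and in \cite{collomb80} for a regression function, widen their window where observations are scarce. One may therefore hope that they converge uniformly on the whole of $\R^p$. For the basic $k$-NN estimator of a uniformly continuous density, this was proved in \cite{devroye77}. For regression, uniform consistency is known on compact supports \cite{devroye78,biau15}, and uniform rates are known on sets where the probabilities of small balls are bounded from below \cite{kudraszow13,jiang19}. Unbounded designs have been treated for integrated losses \cite{kohler06,zamo24}. Recently, \cite{bettinger26} bounded the error simultaneously at all points of a possibly unbounded support, but with a factor that blows up in the tails. Bengono Mintogo, Nkou and Nkiet \cite{bengono24} raised the question of the rate on the whole space and stated a polynomial one. They assume that the design density is bounded away from zero on $\R^p$, which no probability density is, so their question remains open. We know of no earlier work that determines when uniform consistency on the whole space holds at all.

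We solve this problem for $p\geqslant 2$, every design density with full support and every continuous regression function $r$. We assume sub-Gaussian errors, a nondecreasing sequence $k_n$ with $\log n\ll k_n\ll n$, and a radial kernel that is smooth and positive on the closed unit ball and zero outside. Theorem \ref{t1} describes exactly the functions $r$ that are consistently estimated under a given design. They must have a continuous limit in each direction at infinity. Theorem \ref{t2} shows that this is also sufficient if and only if
\begin{equation}\tag{S}\label{S}
\lim_{\rho\rightarrow+\infty}\frac{P(\Vert X\Vert>c\rho)}{P(\langle X,u\rangle>\rho)}=0\quad\text{for every unit vector $u$ and every $c>1$.}
\end{equation}
Isotropic Gaussian designs satisfy \eqref{S}. Under any other nondegenerate Gaussian design, and under multivariate Student designs, consistency holds only if $r$ has the same limit in all directions.

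We then turn to rates. On H\"older classes of order $s$ on the compactified space, the best worst-case rate over all designs is $(\log n)^{-\min(s,2)/2}$ (Theorem \ref{t3}). A polynomial rate of the kind sought in \cite{bengono24} does hold on a dense set of functions when the design has multivariate Laplace tails (Theorem \ref{t4}). For the uniform kernel and a family of radial designs with Weibull-type tails, such a rate is impossible unless the tail exponent equals one or $r$ has a limit at infinity (Theorem \ref{t5}).

The main difficulty is the necessity part of Theorem \ref{t1}. The bias is a signed average, so it could be small through cancellation, as it is in Theorem \ref{t4}. We show that cancellation never decides consistency. To do so we rescale the design, as in the theory of tangent measures \cite{preiss87}, and prove a Liouville theorem for the mean value property satisfied in the limit. The link between weighted mean value properties and elliptic equations, including the special role of the Helmholtz equation, goes back to \cite{bose65}.

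The estimator and the compactification are introduced in Section \ref{est}. Section \ref{results} contains the assumptions and the theorems, and Section \ref{proofs} the proofs.

\section{The $k$-NN kernel estimator}\label{est}

Let $(X_i,Y_i)$, $i\geqslant1$, be independent copies of a pair $(X,Y)$ with values in $\R^p\times\R$, where $p\geqslant2$. We write $Y=r(X)+\varepsilon$, where $r$ is the regression function. If $R_n(x)$ is the Euclidean distance from $x$ to its $k_n$-th nearest neighbor among $X_1,\dots,X_n$, the estimator of \cite{collomb80} is
\[
\widehat r_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x)=\frac{K\big((X_i-x)/R_n(x)\big)}{\sum_{j=1}^nK\big((X_j-x)/R_n(x)\big)}.
\]
The norm $\Vert\cdot\Vert_\infty$ is the supremum over $\R^p$. We denote by $\mu$ the law of $X$, by $\mu_A$ its law given $X\in A$, and by $\mu(\varphi)$ the integral of a function $\varphi$. Balls $B(x,R)$ are closed, and $\Sp$ is the unit sphere.

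The map
\[
\iota(x)=\frac{(x,1)}{\sqrt{1+\Vert x\Vert^2}}
\]
sends $\R^p$ onto an open hemisphere of $\R^{p+1}$. Let $\D$ be the completion of $\R^p$ for the distance $d(x,y)=\Vert\iota(x)-\iota(y)\Vert$. This compact space has one point $\infty u$ at infinity for each $u\in\Sp$, and $x_j\rightarrow\infty u$ means that $\Vert x_j\Vert\rightarrow+\infty$ and $x_j/\Vert x_j\Vert\rightarrow u$. We write $r\in C(\D)$ if $r$ extends continuously to $\D$, and we then put $r_\infty(u)=r(\infty u)$. Directional limits of this kind are also used in regression on extreme covariates \cite{clemencon23}. We say that $r$ \emph{has a limit at infinity} if $r\in C(\D)$ and $r_\infty$ is constant.

A sequence of balls $B_j$ is \emph{light} if $\mu(B_j)\rightarrow0$. For $u,v\in\Sp$, we write $u\leadsto v$ if there is a light sequence with centers tending to $\infty u$ such that $\mu_{B_j}$ converges weakly on $\D$ to a law whose support contains $\infty v$. Informally, remote points in the direction $u$ find a positive fraction of their neighbors near the direction $v$. By Lemma \ref{l2} below, such balls eventually miss the origin, so $\langle u,v\rangle\geqslant0$. The shorter great circle arc joining $u$ and $v$ is then called a \emph{tail arc} of $\mu$.

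\section{Uniform consistency and rates}\label{results}

\subsection{Assumptions}

\begin{Assumption}\label{a1}
$X$ has a density $f$, and every ball of positive radius has positive probability.
\end{Assumption}

\begin{Assumption}\label{a2}
The function $r$ is continuous, and there is $\sigma\geqslant0$ such that $\mathbb{E}(e^{a\varepsilon}\vert X)\leqslant e^{\sigma^2a^2/2}$ for all $a\in\R$.
\end{Assumption}

\begin{Assumption}\label{a3}
The kernel vanishes outside $B(0,1)$. On $B(0,1)$ it is positive, infinitely differentiable and of the form $K(x)=\kappa(\Vert x\Vert)$.
\end{Assumption}

\begin{Assumption}\label{a4}
The sequence $k_n$ is nondecreasing, $k_n/\log n\rightarrow+\infty$ and $k_n/n\rightarrow0$.
\end{Assumption}

\noindent Assumption \ref{a1} imposes no smoothness, lower bound or moment on $f$. Assumption \ref{a3} covers the ordinary $k$-NN average and truncated Gaussian kernels. It excludes kernels that change sign or vanish on the unit sphere. Assumption \ref{a4} covers $k_n=\lfloor n^{c_1}\rfloor$ for every $c_1\in\,]0,1[$.

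\subsection{Main results}

\begin{thm}\label{t1}
Under Assumptions \ref{a1} to \ref{a4}, the following statements are equivalent:
\begin{itemize}
\item[(a)] $\Vert\widehat r_n-r\Vert_\infty\rightarrow0$ almost surely;
\item[(b)] $\Vert\widehat r_n-r\Vert_\infty\rightarrow0$ in probability;
\item[(c)] $r\in C(\D)$, and $r_\infty$ is constant on every tail arc of $\mu$.
\end{itemize}
\end{thm}

\noindent In particular, within these assumptions, consistency depends neither on $K$ nor on $k_n$. The next result identifies the designs for which the arcs impose no constraint.

\begin{thm}\label{t2}
Under Assumption \ref{a1}, all tail arcs reduce to points if and only if \eqref{S} holds. Hence, under Assumptions \ref{a1} to \ref{a4}:
\begin{itemize}
\item[(i)] if \eqref{S} holds, then $\Vert\widehat r_n-r\Vert_\infty\rightarrow0$ almost surely if and only if $r\in C(\D)$;
\item[(ii)] if \eqref{S} fails, there is an arc of positive length, depending only on $\mu$, on which $r_\infty$ is constant whenever $\Vert\widehat r_n-r\Vert_\infty\rightarrow0$ in probability.
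\end{itemize}
\end{thm}

\begin{cor}\label{c1}
Let Assumptions \ref{a1} to \ref{a4} hold.
\begin{itemize}
\item[(i)] If $X$ is Gaussian with covariance proportional to the identity, then $\widehat r_n$ is strongly uniformly consistent on $\R^p$ if and only if $r\in C(\D)$.
\item[(ii)] If $X$ is Gaussian with any other covariance, or if $f(x)(1+\Vert x\Vert)^{p+\alpha}$ is bounded away from $0$ and $+\infty$ for some $\alpha>0$, then $\widehat r_n$ is strongly uniformly consistent on $\R^p$ if and only if $r$ has a limit at infinity.
\end{itemize}
\end{cor}

\begin{remark}\normalfont
A single function detects \eqref{S}. Take $r=\sum_{i=1}^p(\iota_i)^i$, where the $\iota_i$ are the coordinates of $\iota$. On a great circle, $r_\infty$ is a trigonometric polynomial whose degree is the largest $i$ such that $u_i$ does not vanish identically there. So $r_\infty$ is constant on no arc of positive length, and consistency for this function implies consistency on all of $C(\D)$.
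\end{remark}

\begin{remark}\normalfont
Two variants that appear in \cite{bengono24} are more constrained. If the density estimate in the denominator is truncated from below at $b_n>0$, the estimator tends to $0$ as $\Vert x\Vert\rightarrow+\infty$. With the untruncated Gaussian kernel, $\widehat r_n(x)$ tends to the mean of all the $Y_i$. Uniform consistency then forces $r$ to tend to $0$, respectively to $\mathbb{E}(Y)$, whatever the design.
\end{remark}

We now consider rates. For $s>0$, let $\mathcal{H}_s$ be the set of functions $\varphi\circ\iota$, where $\varphi$ is defined on the closed unit ball of $\R^{p+1}$, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $1$. Keeping the $(X_i,\varepsilon_i)$ fixed and letting $Y_i=r(X_i)+\varepsilon_i$, put
\[
\mathcal{E}_n(s)=\sup_{r\in\mathcal{H}_s}\Vert\widehat r_n-r\Vert_\infty,\qquad \bar s=\min(s,2).
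\]
Let $G(x)=\Vert x\Vert^{1-p/2}\mathcal{K}_{p/2-1}(\Vert x\Vert)$, where $\mathcal{K}_\alpha$ is the modified Bessel function of the second kind. Up to a constant, $G$ is the symmetric multivariate Laplace density. We fix a positive, radial, infinitely differentiable density $f_0$ that is proportional to $G$ outside the unit ball.

\begin{thm}\label{t3}
Let Assumptions \ref{a1} to \ref{a4} hold, and let $s>0$.
\begin{itemize}
\item[(i)] There is $c>0$, depending only on $s$, $p$ and $K$, such that for every design
\[
\limsup_{n\rightarrow+\infty}\,(\log n)^{\bar s/2}\,\mathcal{E}_n(s)\geqslant c\quad\text{almost surely.}
\]
\item[(ii)] If $f=f_0$ and $k_n=\lfloor n^{c_1}\rfloor$ with $c_1\in\,]0,1[$, then $\mathcal{E}_n(s)=O_{a.s.}\big((\log n)^{-\bar s/2}\big)$.
\end{itemize}
\end{thm}

\noindent This barrier concerns the estimator $\widehat r_n$, built on Euclidean neighbors, and the worst case over $\mathcal{H}_s$. Individual functions can be estimated much faster.

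\begin{thm}\label{t4}
Let Assumptions \ref{a1} to \ref{a4} hold, with $f$ positive, $r$ bounded, and $f$ and $g=rf$ of class $C^2$. Suppose that, outside a compact set, either $r$ is constant, or $\Delta f=\lambda f$ and $\Delta g=\lambda g$ for one constant $\lambda$. Then
\begin{equation}\label{fast}
\Vert\widehat r_n-r\Vert_\infty=O_{a.s.}\left(\Big(\frac{k_n}{n}\Big)^{2/p}+\sqrt{\frac{\log n}{k_n}}\right).
\end{equation}
For $f=f_0$, the functions $r$ satisfying \eqref{fast} form a dense subset of $C(\D)$.
\end{thm}

\noindent The last theorem shows that the exponential tail of $f_0$ matters here.

\begin{thm}\label{t5}
Let Assumptions \ref{a1} and \ref{a2} hold, with $K=\ind_{B(0,1)}$ and $k_n=\lfloor n^{c_1}\rfloor$, $c_1\in\,]0,1[$. Suppose that $f(x)=e^{-\psi(\Vert x\Vert)}$, where $\psi$ is of class $C^1$ near $+\infty$ and $\rho\psi'(\rho)$ is eventually positive and regularly varying with index $\beta>0$. If $r$ has no limit at infinity and $(\log n)\Vert\widehat r_n-r\Vert_\infty\rightarrow0$ in probability, then $\beta=1$.
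\end{thm}

\noindent Thus, in this setting and under the standard Gaussian design, no function without a limit at infinity is estimated at a rate $o(1/\log n)$. We do not know whether a similar statement holds for arbitrary designs.

\section{Proofs of the theorems}\label{proofs}

We put $t_n=k_n/n$, $\delta_n=\sqrt{\log n/k_n}$ and $B_n(x)=B(x,R_n(x))$. The letter $C$ denotes constants that may change from line to line. For a ball $B=B(x,R)$, let
\[
K_B(y)=K\Big(\frac{y-x}{R}\Big),\qquad T_Br=\frac{\mu(K_Br)}{\mu(K_B)}.
\]
Let $m$ be the signed measure on $]0,1]$ with density $-\kappa'$ and an atom of mass $\kappa(1)$ at $1$. Then
\begin{equation}\label{layer}
K_B=\int\ind_{B(x,aR)}\,m(da).
\end{equation}
For $u\in\Sp$ and $t\in\,]0,1[$, let $H_t(u)=\{y:\langle y,u\rangle>q_t(u)\}$ be the unique half-space of this form with probability $t$, and let $Q(t)=\sup_{u\in\Sp}q_t(u)$.

\subsection{Preliminary results}

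We use the relative deviation inequality of Vapnik and Chervonenkis (see \cite{boucheron05}, Theorem 5.1). Together with the Sauer and Borel--Cantelli lemmas, it gives the following for the empirical measure $P_n$ of the $X_i$ and a VC class of sets: almost surely, for $n$ large enough and all $A$ in the class,
\begin{equation}\label{vc}
\vert P_n(A)-\mu(A)\vert\leqslant C\left(\sqrt{\frac{\mu(A)\log n}{n}}+\frac{\log n}{n}\right).
\end{equation}

\begin{lem}\label{l1}
Under Assumptions \ref{a1} to \ref{a4}, if $r$ is bounded, then
\[
\sup_{x\in\R^p}\Big\vert\frac{\mu(B_n(x))}{t_n}-1\Big\vert+\sup_{x\in\R^p}\big\vert\widehat r_n(x)-T_{B_n(x)}r\big\vert=O_{a.s.}(\delta_n).
\]
\end{lem}

\noindent\textbf{Proof.} Almost surely no sphere contains $p+2$ observations, so every $B_n(x)$ contains between $k_n$ and $k_n+p$ of them. The first bound then follows from \eqref{vc} for balls.

The sets $B\cap\{r>a\}$, with $B$ a ball and $a\in\R$, form a VC class. Integrating \eqref{vc} in $a$ gives $\vert P_n(r\ind_B)-\mu(r\ind_B)\vert=O_{a.s.}(t_n\delta_n)$, uniformly over the balls with $\mu(B)\leqslant2t_n$. Balls cut out at most $(n+1)^{p+1}$ subsets of the sample. Conditionally on the $X_i$, the sub-Gaussian tail bound and a union bound therefore give $\vert\sum_i\varepsilon_i\ind_B(X_i)\vert\leqslant Ck_n\delta_n$ for all balls containing at most $k_n+p$ observations, with probability at least $1-n^{-2}$.

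By \eqref{layer} and the Borel--Cantelli lemma, for $B=B_n(x)$ the averages $n^{-1}\sum_iY_iK_B(X_i)$ and $n^{-1}\sum_iK_B(X_i)$ are within $O_{a.s.}(t_n\delta_n)$ of $\mu(K_Br)$ and $\mu(K_B)$, uniformly in $x$. Since $\mu(K_B)\geqslant\mu(B)\min\kappa$, the second bound follows. \hfill$\square$

\begin{lem}\label{l2}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $B_j=B(x_j,R_j)$.
\begin{itemize}
\item[(i)] Suppose the sequence is light. If the $B_j$ meet a fixed bounded set, then $R_j\rightarrow0$. If $\Vert x_j\Vert\rightarrow+\infty$, then $\dist(0,B_j)\rightarrow+\infty$.
\item[(ii)] If $x_j\rightarrow\infty u$ and $\mu(B_j)\rightarrow t\in\,]0,1[$, then $\ind_{B_j}\rightarrow\ind_{H_t(u)}$ and $K_{B_j}\rightarrow\kappa(1)\ind_{H_t(u)}$ almost everywhere.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} (i) A ball of radius at least $\eta$ that meets $B(0,M)$ contains a ball $B(z,\eta)$ with $\Vert z\Vert\leqslant M+\eta$. The probabilities of these smaller balls are bounded from below, by continuity and compactness. This gives the first claim, which implies the second.

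(ii) For every $y$, we have $\Vert x_j\Vert-\Vert y-x_j\Vert\rightarrow\langle y,u\rangle$. Hence any limit point $q\in[-\infty,+\infty]$ of $\Vert x_j\Vert-R_j$ satisfies $P(\langle X,u\rangle>q)=t$, that is, $q=q_t(u)$. Both claims follow, since $\Vert y-x_j\Vert/R_j\rightarrow1$. \hfill$\square$

\bigskip

By (ii), $\mu_{H_t(u)}$ is a limit in total variation of laws $\mu_B$, where the balls $B$ have probability $t$ and centers tending to $\infty u$. Consequently,
\begin{equation}\label{half}
\tau_j\rightarrow0,\ \ u_j\rightarrow u,\ \ \mu_{H_{\tau_j}(u_j)}\rightarrow\pi\ \text{weakly}\quad\Longrightarrow\quad\supp\pi\subset\{\infty v:u\leadsto v\}.
\end{equation}
The next lemma shows that good angular resolution forces the quantiles $q_t(u)$ to grow slowly.

\begin{lem}\label{l3}
Let Assumption \ref{a1} hold and let $0<\theta<\pi/8$. Suppose that, for every $u\in\Sp$, the points of $H_t(u)$ making an angle greater than $\theta$ with $u$ have probability at most $t/4$. If the angle between $u$ and $v$ lies in $]2\theta,3\theta]$, and if $A\subset H_t(u)$ satisfies $\mu(A)>t/2$, then
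\begin{equation}\label{step}
q_t(v)\geqslant\cos(4\theta)\inf_{y\in A}\Vert y\Vert.
\end{equation}
Moreover,
\begin{equation}\label{growth}
Q(t)\geqslant\cos(4\theta)\,Q(2t/3),\qquad\inf_{u\in\Sp}q_t(u)\geqslant\cos(4\theta)^{1+2\pi/(3\theta)}\,Q(t).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} The points of $A$ within angle $\theta$ of $u$ have probability greater than $t/4$, and their angles with $v$ lie in $]\theta,4\theta]$. By the hypothesis applied to $v$, one such point $y$ lies outside $H_t(v)$. Then $q_t(v)\geqslant\langle y,v\rangle\geqslant\Vert y\Vert\cos(4\theta)$, which proves \eqref{step}.

The choice $A=H_{2t/3}(u)$ gives the first part of \eqref{growth}. The choice $A=H_t(u)$ gives $q_t(v)\geqslant\cos(4\theta)\max(q_t(u),0)$. Any two unit vectors are joined by a great circle arc of length $\ell\in[\pi,2\pi]$. Cut it into $\lceil\ell/(3\theta)\rceil$ equal steps. Each has length in $]2\theta,3\theta]$, because $\ell>6\theta$. Iterating the last inequality gives the second part. \hfill$\square$

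\bigskip

We come to the central lemma. Say that $r$ has \emph{property (M)} if there is a function $\eta(t)\rightarrow0$, as $t\rightarrow0$, such that for every small $t$ and every $x\in\R^p$, some ball $B$ centered at $x$ satisfies
\begin{equation}\tag{M}\label{M}
\vert\mu(B)/t-1\vert\leqslant\eta(t),\qquad\vert T_Br-r(x)\vert\leqslant\eta(t).
\end{equation}
Given positive numbers $\rho_j\rightarrow+\infty$ and $a_j\rightarrow0$, consider the measures
\[
\nu_j(A)=\mu(\rho_jA)/a_j.
\]
Along a subsequence, $\nu_j(U)$ has a limit in $[0,+\infty]$ for every open ball $U$ with rational center and radius. Let $\Omega$ be the union of the balls whose limit is finite, with the origin removed, and let $Z=\R^p\setminus\Omega$. The mass of every neighborhood of a point of $Z\setminus\{0\}$ tends to $+\infty$, while compact subsets of $\Omega$ have bounded mass. Along a further subsequence, $\nu_j$ converges vaguely on $\Omega$ to a Radon measure $\nu$, possibly zero.

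\begin{lem}\label{l4}
Let Assumptions \ref{a1} and \ref{a3} hold, let $r\in C(\D)$ have property (M), and put $h(x)=r_\infty(x/\Vert x\Vert)$. If $x\in\Omega$, if $y\neq0$ belongs to $Z\cup\supp\nu$, and if $B(x,\Vert y-x\Vert)\setminus\{y\}\subset\Omega$, then $h(x)=h(y)$.
\end{lem}

\noindent\textbf{Proof.} Put $D(x)=\dist(x,Z)$. Note that $r(\rho_j\,\cdot)\rightarrow h$ uniformly outside any neighborhood of $0$. For $x\in\Omega$ and $b>0$, apply \eqref{M} at the point $\rho_jx$ with $t=a_jb$. This gives radii $R_j$ such that
\begin{equation}\label{resc}
\nu_j(B(x,R_j))\rightarrow b,\qquad\int K_{B(x,R_j)}(z)\,\big(r(\rho_jz)-h(x)\big)\,\nu_j(dz)\rightarrow0.
\end{equation}

\medskip\noindent\emph{Step 1: the case $y\in Z$.} Here $y$ is the unique point of $Z$ nearest to $x$. The mass of each neighborhood of $y$ tends to $+\infty$, so $\limsup R_j\leqslant D(x)$ for every $b$. Let $U$ be an open neighborhood of $y$, bounded away from $0$, on which $\vert h-h(y)\vert\leqslant\epsilon$. For some $R>D(x)$, the set $B(x,R)\setminus U$ is a compact subset of $\Omega$. Its masses are bounded by a number $M$ that does not depend on $b$. Now \eqref{resc} yields
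\[
b\,\vert h(x)-h(y)\vert\min\kappa\leqslant\big(\epsilon b+2M\Vert r\Vert_\infty\big)\max\kappa.
\]
Letting $b\rightarrow+\infty$ and then $\epsilon\rightarrow0$, we get $h(x)=h(y)$.

It follows that $h$ is constant on the open segment joining any $x\in\Omega$ to any of its nearest points $y\in Z$. If $y\neq0$, this is because $y$ is the unique nearest point for every point of the segment. If $y=0$, it is because $h$ is constant on rays. Hence, at every point of $\Omega$ where $h$ and $D$ are both differentiable,
\begin{equation}\label{orth}
\langle\nabla h(x),\nabla D(x)\rangle=0\qquad\text{and}\qquad\langle\nabla h(x),x\rangle=0.
\end{equation}

\medskip\noindent\emph{Step 2: an integral equation.} For $x\in\Omega$ and $0\leqslant R<D(x)$, put
\[
N_x(R)=\nu(B(x,R)),\qquad F_x(R)=\int_{B(x,R)}(h-h(x))\,d\nu.
\]
Call $R>0$ \emph{active} if $N_x(R')<N_x(R)$ for all $R'<R$. We claim that every active radius satisfies
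\begin{equation}\label{volt}
\kappa(1)F_x(R)=\int_0^1\kappa'(a)F_x(aR)\,da.
\end{equation}
Use \eqref{resc} with $b=N_x(R)-\epsilon>0$. Any concentric ball of radius larger than $R$ has mass at least $N_x(R)-o(1)$ under $\nu_j$, so $\limsup R_j\leqslant R$. Along a subsequence, $R_j\rightarrow R_\epsilon\leqslant R$, and the restriction of $\nu_j$ to $B(x,R_j)$ converges weakly to a measure $\nu'\leqslant\nu$ of mass $b$, carried by $B(x,R_\epsilon)$. Thus $N_x(R_\epsilon)\geqslant N_x(R)-\epsilon$. Since $R$ is active, $R_\epsilon\rightarrow R$ as $\epsilon\rightarrow0$. For small $\epsilon$, \eqref{resc} gives
\[
\int\kappa\big(\Vert z-x\Vert/R_\epsilon\big)\,(h(z)-h(x))\,\nu'(dz)=0.
\]
The restriction of $\nu$ to $B(x,R)$ exceeds $\nu'$ by a positive measure of mass $\epsilon$. Letting $\epsilon\rightarrow0$, we obtain $\int K_{B(x,R)}(h-h(x))\,d\nu=0$. By \eqref{layer}, this is \eqref{volt}.

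Next, \emph{if $F_x$ vanishes near $0$, then it vanishes on $[0,D(x)[$.} Suppose not, and let $[0,R_0[$ be the largest such interval on which it vanishes, with $0<R_0<D(x)$. Choose $R_1\in\,]R_0,D(x)[$ so that $(1-R_0/R_1)\max\vert\kappa'\vert\leqslant\kappa(1)/2$, and let $M=\sup_{[0,R_1]}\vert F_x\vert$. By \eqref{volt}, $\vert F_x(R)\vert\leqslant M/2$ for every active $R\leqslant R_1$. For an arbitrary $R\leqslant R_1$, let $R^-$ be the smallest radius with $N_x(R^-)=N_x(R)$. It is active or zero, and $F_x(R)=F_x(R^-)$. Hence $M\leqslant M/2$, so $M=0$, which contradicts the choice of $R_0$.

\medskip\noindent\emph{Step 3: the mean value property for all radial weights.} We show that $F_x$ vanishes near $0$ for a dense set of $x\in\Omega$. This is clear outside $\supp\nu$. The boundary of $\supp\nu$ is nowhere dense in $\Omega$, so it remains to treat the neighborhood of a point $x_0$ with $B(x_0,3R_0)\subset\supp\nu$.

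For $x\in B(x_0,R_0)$, every $R\in\,]0,R_0]$ is active. Take a nonnegative, nonzero $\xi\in C_c^\infty(]0,R_0[)$, and put $\phi_0(z)=\int K(z/R)\xi(R)\,dR$. This function is smooth near $0$ by Assumption \ref{a3}, and smooth elsewhere by the substitution $R=\Vert z\Vert/a$. By Step 2,
\[
h=\frac{(h\nu)*\phi_0}{\nu*\phi_0}\quad\text{on }B(x_0,R_0),
\]
with a positive denominator. So $h$ is smooth inside this ball. For a smooth function $\zeta$ with compact support inside it, the function
\[
\Phi(R)=\int\zeta(x)F_x(R)\,dx=R^p\int\!\!\int_{B(0,1)}\big(h(y)\zeta(y+Rz)-(h\zeta)(y+Rz)\big)\,dz\,\nu(dy)
\]
is smooth on $[0,R_0]$ and vanishes at $0$. By \eqref{volt}, $\int\Phi(aR)\,m(da)=0$. For every integer $l\geqslant1$ we have $\int a^l\,m(da)=l\int_0^1\kappa(a)a^{l-1}da>0$, so all derivatives of $\Phi$ vanish at $0$. Therefore $M_l=\sup_{0<R\leqslant R_0}R^{-l}\vert\Phi(R)\vert$ is finite, and the same equation gives
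\[
\kappa(1)M_l\leqslant\frac{\max\vert\kappa'\vert}{l+1}\,M_l.
\]
Taking $l$ large, we get $\Phi=0$. Since $\zeta$ is arbitrary, almost every $x\in B(x_0,R_0)$ satisfies $F_x(R)=0$ for all rational $R<R_0$, and then for all $R<R_0$ by right continuity.

By Step 2, $F_x$ vanishes on $[0,D(x)[$ for a dense set of $x$. By continuity in $x$, every continuous radial function $\phi$ supported in $B(0,R)$ therefore satisfies
\begin{equation}\label{mvp}
(h\nu)*\phi=h\cdot(\nu*\phi)\quad\text{on }\Omega_R=\{x:D(x)>R\}.
\end{equation}

\medskip\noindent\emph{Step 4: an energy identity.} Fix $R>0$ and a smooth radial $\phi$ that is positive on $\{\Vert z\Vert<R\}$ and zero elsewhere. The functions $w=\nu*\phi$ and $\widetilde w=(h\nu)*\phi$ are smooth on $\Omega_R$. Applying \eqref{mvp} to $\phi$ and to $\Delta\phi$ gives $\widetilde w=hw$ and $\Delta\widetilde w=h\Delta w$. So the smooth vector field
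\[
V=w\nabla\widetilde w-\widetilde w\nabla w
\]
has zero divergence. It vanishes on $\{w=0\}$. On $\{w>0\}$, the function $h$ is smooth and $V=w^2\nabla h$.

On $\{w>0\}$, the Jacobian of $hV$ is $h$ times that of $V$, plus $(w\nabla h)\otimes(w\nabla h)$. Since $w\nabla h=\nabla\widetilde w-h\nabla w$, it is bounded on the part of $\{w>0\}$ lying in any compact subset of $\Omega_R$. The field $hV$ is continuous and vanishes on $\{w=0\}$, so it is locally Lipschitz on $\Omega_R$. Almost everywhere,
\[
\dv(hV)=w^2\Vert\nabla h\Vert^2\,\ind_{\{w>0\}}.
\]
Let $\chi(x)=\chi_1(D(x))\chi_2(\Vert x\Vert)$, with nonnegative $\chi_1\in C_c^\infty(]R,+\infty[)$ and $\chi_2\in C_c^\infty(]0,+\infty[)$. This function is Lipschitz and has compact support in $\Omega_R$. By \eqref{orth}, $\langle V,\nabla\chi\rangle=0$ almost everywhere. Integration by parts gives
\[
\int_{\{w>0\}}\chi\,w^2\Vert\nabla h\Vert^2\,dx=-\int h\,\langle V,\nabla\chi\rangle\,dx=0.
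\]
Hence $\nabla h=0$ on $\Omega_R\cap\{w>0\}$. Since $R$ is arbitrary, $h$ is constant near every point $z$ such that $\dist(z,\supp\nu)<D(z)$.

\medskip\noindent\emph{Step 5: the case $y\in\supp\nu$.} Now $\Vert y-x\Vert<D(x)$. Every $z$ on the closed segment from $x$ to $y$ satisfies $\Vert y-z\Vert<D(x)-\Vert z-x\Vert\leqslant D(z)$. By Step 4, $h$ is constant on this segment. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

Clearly (a) implies (b).

\medskip\noindent\emph{(c) implies (a).} By Lemma \ref{l1} and Assumption \ref{a3}, it suffices to show that $\mu_{B_j}(\vert r-r(x_j)\vert)\rightarrow0$ for every light sequence $B_j=B(x_j,R_j)$. By compactness, we may assume that $x_j$ converges in $\D$ and that $\mu_{B_j}$ converges weakly to a law $\pi$. If the limit of $x_j$ is in $\R^p$, then $R_j\rightarrow0$ by Lemma \ref{l2}, and the claim follows from the continuity of $r$. If the limit is $\infty u$, the same lemma shows that $\pi$ is carried by the points at infinity. By (c), $r=r_\infty(u)$ on $\supp\pi$, and the claim follows again.

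\medskip\noindent\emph{(b) implies (c).} Each $\widehat r_n$ is a bounded function, so $r$ is bounded. By (b) and Lemma \ref{l1}, there are numbers $\eta_n\rightarrow0$ such that, with positive probability for each large $n$, the inequalities
\[
\vert\mu(B_n(x))/t_n-1\vert\leqslant\eta_n,\qquad\vert T_{B_n(x)}r-r(x)\vert\leqslant\eta_n
\]
hold for all $x$. For small $t$, let $n(t)$ be the smallest $n$ with $t_n\leqslant t$. Then $n(t)\rightarrow+\infty$ as $t\rightarrow0$. Since $k_n$ is nondecreasing,
\begin{equation}\label{nt}
\big(1-1/n(t)\big)\,t\leqslant t_{n(t)}\leqslant t.
\end{equation}
Hence $r$ has property (M).

Fix a small $t$ and let $x_j\rightarrow\infty u$. Apply Lemma \ref{l2}(ii), along subsequences, to the balls given by \eqref{M}. Every limit point of $r(x_j)$ is then within $\eta(t)$ of $\mu_{H_{t'}(u)}(r)$ for some $t'$ with $\vert t'/t-1\vert\leqslant\eta(t)$. It is thus within $C\eta(t)$ of $\mu_{H_t(u)}(r)$, a number that does not depend on the sequence. Letting $t\rightarrow0$, we see that $r$ has a limit at each point $\infty u$. Since $\R^p$ is dense in $\D$, this gives $r\in C(\D)$.

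Now suppose that $u\leadsto v$, through a light sequence $B_j=B(x_j,R_j)$. By Lemma \ref{l2}, we may assume that $0\notin B_j$. Let $\mathcal{N}$ be an open neighborhood of $\infty v$ in $\D$. For some $\epsilon>0$ and all large $j$, we have $\mu(B_j\cap\mathcal{N})\geqslant\epsilon\mu(B_j)$. This mass may be spread over many scales, so we first select one. Put $S_i=\{2^i\leqslant\Vert y\Vert<2^{i+1}\}$ for $i\in\mathbb{Z}$. There is an index $i=i(j)$ such that
\begin{equation}\label{shell}
\mu(B_j\cap\mathcal{N}\cap S_i)\geqslant\frac{\epsilon}{3}\sum_{l\in\mathbb{Z}}2^{-\vert l-i\vert}\mu(B_j\cap S_l)>0,
\end{equation}
because the middle term has sum $\epsilon\mu(B_j)$ over $i$. Let $\rho_j=2^i$, and let $a_j$ be the left side of \eqref{shell}. Then $a_j\rightarrow0$, and $\rho_j\rightarrow+\infty$ by Lemma \ref{l2}. Define $\nu_j$, $\Omega$, $Z$ and $\nu$ as before Lemma \ref{l4}. By \eqref{shell}, $\nu_j(A\cap\rho_j^{-1}B_j)$ is bounded for every compact set $A\subset\R^p\setminus\{0\}$.

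The restriction of $\nu_j$ to $\rho_j^{-1}(B_j\cap\mathcal{N}\cap S_i)$ is a probability on $\{1\leqslant\Vert y\Vert\leqslant2\}$. Take a weakly convergent subsequence and a point $y$ in the support of its limit. Then $y\in Z\cup\supp\nu$, and there are points $y_j\rightarrow y$ with $\rho_jy_j\in B_j\cap\mathcal{N}$. In particular, $\infty(y/\Vert y\Vert)$ lies in the closure of $\mathcal{N}$.

Since $0\notin B_j$, we have $\langle y,u\rangle\geqslant0$ and $\Vert x_j\Vert/\rho_j\geqslant\Vert y_j\Vert/2$. We may assume that $\Vert x_j\Vert/\rho_j\rightarrow\ell\in[1/2,+\infty]$. Let $I$ be the open segment from $y$ to $\ell u$ if $\ell$ is finite, and the ray $\{y+au:a>0\}$ otherwise. If $y=\ell u$, then $y/\Vert y\Vert=u$ and the conclusion of the next paragraph is trivial, so assume $y\neq\ell u$.

Take $z\in I$, and take $z'\in I$ farther from $y$ than $z$. There are points $z_j'\rightarrow z'$ on the segments from $y_j$ to $x_j/\rho_j$, and $B(z_j',\Vert y_j-z_j'\Vert)\subset\rho_j^{-1}B_j$. Thus every compact subset of the interior of $B(z',\Vert y-z'\Vert)$ eventually lies in $\rho_j^{-1}B_j$. Such a set misses $0$ and has bounded mass, so this interior is contained in $\Omega$. It also contains $B(z,\Vert y-z\Vert)\setminus\{y\}$. Lemma \ref{l4} gives $h(z)=h(y)$ for all $z\in I$. Therefore $r_\infty$ is constant on the arc from $y/\Vert y\Vert$ to $u$.

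Letting $\mathcal{N}$ shrink to $\infty v$, we conclude by continuity that $r_\infty$ is constant on the arc from $v$ to $u$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

Statements (i) and (ii) follow from the first assertion and Theorem \ref{t1}.

Assume \eqref{S}, and let $B_j=B(x_j,R_j)$ be light with $x_j\rightarrow\infty u$. We must show that $\mu_{B_j}$ converges to the point mass at $\infty u$. Put $u_j=x_j/\Vert x_j\Vert$ and $\rho_j=\dist(0,B_j)$, so that $\rho_j\rightarrow+\infty$. The claim is clear if $R_j/\rho_j\rightarrow0$. Passing to subsequences, we may therefore suppose that $R_j\geqslant\epsilon\rho_j$ for some $\epsilon>0$. Then $\rho_j^{-1}B_j$ contains $B((1+\epsilon)u_j,\epsilon)$.

Fix $c>1$ and $b\in\,]1,\min(c,1+\epsilon)[$. For $b'\in\,]b,c[$ close enough to $b$, the cap $A=\{y:\langle y,u\rangle\geqslant b,\ \Vert y\Vert\leqslant b'\}$ lies in the interior of $B((1+\epsilon)u,\epsilon)$. So $\rho_jA\subset B_j$ for large $j$, and
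\[
\mu(B_j)\geqslant P(\langle X,u\rangle>b\rho_j)-P(\Vert X\Vert>b'\rho_j).
\]
By \eqref{S}, $P(\Vert X\Vert>c\rho_j)=o(\mu(B_j))$. Every $y\in B_j$ satisfies $\langle y,u_j\rangle\geqslant\rho_j$. Hence, with $\mu_{B_j}$-probability tending to one, the cosine of the angle between $y$ and $u_j$ is at least $1/c$. Since $c>1$ is arbitrary, the claim follows.

Conversely, assume that all tail arcs are points. By \eqref{half} and compactness, for each $\theta\in\,]0,\pi/8[$ the hypothesis of Lemma \ref{l3} holds for all small $t$. Both factors in \eqref{growth} tend to $1$ as $\theta\rightarrow0$. So, as $t\rightarrow0$, we have $q_t(u)\sim Q(t)$ for every $u$, and $Q(\epsilon t)\sim Q(t)$ for every $\epsilon\in\,]0,1[$.

Fix $u\in\Sp$ and $c>1$, and let $t=P(\langle X,u\rangle>\rho)$, so that $\rho=q_t(u)$. The set $\{\Vert y\Vert>c\rho\}$ is covered by $M$ half-spaces $\{\langle y,v\rangle>\sqrt c\,\rho\}$, where $M$ depends only on $c$ and $p$. For large $\rho$ we have $\sqrt c\,\rho\geqslant Q(\epsilon t)$, and then $P(\Vert X\Vert>c\rho)\leqslant M\epsilon t$. Since $\epsilon$ is arbitrary, \eqref{S} holds. \hfill$\square$

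\subsection{Proof of Corollary \ref{c1}}

If the covariance is $\tau^2I$, the ratio in \eqref{S} equals $\exp\big(-(c^2-1+o(1))\rho^2/(2\tau^2)\big)$. This proves (i). For (ii), it suffices by Theorem \ref{t1} to show that a continuous function $r_\infty$ that is constant on the tail arcs is constant. Put $h(x)=r_\infty(x/\Vert x\Vert)$.

If $X$ is Gaussian with covariance $\Sigma$, then $X-\langle X,u\rangle\Sigma u/\langle\Sigma u,u\rangle$ is independent of $\langle X,u\rangle$. By \eqref{half}, $u\leadsto\Sigma u/\Vert\Sigma u\Vert$, so $h\circ\Sigma=h$. Let $\Pi_+$ and $\Pi_-$ be the projections on the eigenspaces of the largest and smallest eigenvalues. Iterating $\Sigma$ and $\Sigma^{-1}$ gives $h(\Pi_+x)=h(x)=h(\Pi_-x)$ whenever both projections are nonzero. If $\Sigma$ is not proportional to the identity, these two projections can be prescribed independently. So $h$ is constant on a dense set, hence everywhere.

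In the case of polynomial tails, let $\langle u,v\rangle>0$. Given $\langle X,u\rangle>\rho$, the probability of any fixed open cone containing $v$ stays bounded from below as $\rho\rightarrow+\infty$. By \eqref{half}, $u\leadsto v$. So $r_\infty$ is locally constant on the connected set $\Sp$. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

\noindent\emph{Proof of (i).} The intersections of balls with preimages under $\iota$ of half-spaces of $\R^{p+1}$ form a VC class. We work on the almost sure event where \eqref{vc} holds for this class and the first bound of Lemma \ref{l1} holds. Suppose that $\mathcal{E}_n(s)\leqslant e_n=c(\log n)^{-\bar s/2}$ for all large $n$. We derive a contradiction when $c$ is small. The constants $C,C_1,C_2,\dots$ in this part depend only on $s$, $p$ and $K$.

Subtracting the errors for $r$ and $-r$ removes the noise, so
\[
\Big\vert\sum_iW_{n,i}(x)r(X_i)-r(x)\Big\vert\leqslant e_n\qquad\text{for all }x\in\R^p\text{ and }r\in\mathcal{H}_s.
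\]
Fix $u\in\Sp$, and let $\varphi$ be either of the functions
\[
\varphi_1(y)=d(y,\infty u)^{\bar s},\qquad\varphi_2(y)=(1+\Vert y\Vert^2)^{-1/2}.
\]
Both are nonnegative, vanish at $\infty u$ and belong to $C\mathcal{H}_s$. Their upper level sets are preimages of half-spaces under $\iota$. Also, $W_{n,i}(x)\geqslant1/(Ck_n)$ when $X_i\in B_n(x)$. So for $x=au$ with $a$ large, Markov's inequality gives
\[
P_n\big(B_n(x)\cap\{\varphi>C_1e_n\}\big)\leqslant t_n/8.
\]
Apply \eqref{vc}, and let $a\rightarrow+\infty$ using Lemmas \ref{l1} and \ref{l2}(ii). For large $n$, and for all $u$ at once, we get
\begin{equation}\label{quarter}
\mu\big(H_{t_n}(u)\cap\{\varphi>C_1e_n\}\big)\leqslant t_n/4.
\end{equation}

When $d(y,\infty u)<\sqrt2$, the angle between $y$ and $u$ is at most $\frac{\pi}{2}d(y,\infty u)$. So \eqref{quarter} for $\varphi_1$ shows that Lemma \ref{l3} applies with $t=t_n$ and $\theta=\theta_n=C_2e_n^{1/\bar s}$. By \eqref{quarter} for $\varphi_2$, we may take $A=H_{t_n}(u)\cap\{\varphi_2\leqslant C_1e_n\}$ in \eqref{step}. Together with \eqref{growth}, this gives, for large $n$,
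\begin{equation}\label{two}
Q(t_n)\geqslant\frac{1}{C_3e_n},\qquad Q(2t_n/3)\leqslant\frac{Q(t_n)}{\cos(4\theta_n)}.
\end{equation}
By \eqref{nt}, there are indices $n_i\rightarrow+\infty$ with $t_{n_i}\sim(3/4)^i$. For large $i$, we have $t_{n_{i+1}}\geqslant2t_{n_i}/3$ and $\log n_i\geqslant\log(1/t_{n_i})\geqslant i/4$. The second inequality in \eqref{two} then yields
\[
\log Q(t_{n_{i+1}})-\log Q(t_{n_i})\leqslant C_4\,c^{2/\bar s}/i.
\]
Hence $\log Q(t_{n_i})\leqslant C_4c^{2/\bar s}\log i+O(1)$. The first inequality in \eqref{two} yields $\log Q(t_{n_i})\geqslant(\bar s/2)\log i-O(1)$. These bounds are incompatible if $C_4c^{2/\bar s}<\bar s/2$.

\medskip\noindent\emph{Proof of (ii).} We first recall a classical mean value property (see \cite{bose65}). Suppose that $\Delta w=\lambda w$ near $B=B(x,R)$. The mean $M(\rho)$ of $w$ over the sphere of center $x$ and radius $\rho\leqslant R$ is a bounded solution of $M''+(p-1)M'/\rho=\lambda M$. It therefore equals $w(x)$ times a function of $\rho$, $\lambda$ and $p$ alone. Since $K$ is radial, for $f>0$ we obtain
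\begin{equation}\label{helm}
\Delta f=\lambda f\ \text{ and }\ \Delta(rf)=\lambda rf\ \text{ near }B\quad\Longrightarrow\quad T_Br=r(x).
\end{equation}
Away from the origin, $\Delta G=G$. The standard formulas $(\rho^{-\alpha}\mathcal{K}_\alpha)'=-\rho^{-\alpha}\mathcal{K}_{\alpha+1}$ and $\mathcal{K}_\alpha(\rho)=\sqrt{\pi/(2\rho)}\,e^{-\rho}(1+O(1/\rho))$ give, as $\Vert x\Vert\rightarrow+\infty$,
\begin{equation}\label{bessel}
G(x)\sim\sqrt{\pi/2}\,\Vert x\Vert^{(1-p)/2}e^{-\Vert x\Vert},\qquad\iota(x)=\Big(-\frac{\nabla G(x)}{G(x)},0\Big)+O\Big(\frac1{\Vert x\Vert}\Big).
\end{equation}

Let $n$ be large, let $B=B(x,R)$ satisfy $\mu(B)\leqslant2t_n$, and put $\rho=\dist(0,B)$. Suppose first that $\rho\geqslant\frac14\log(1/t_n)$. By \eqref{helm}, $T_B$ reproduces the coordinates of $\nabla G/G$. So \eqref{bessel} gives $\Vert T_B\iota-\iota(x)\Vert\leqslant C/\rho=O(1/\log n)$. Suppose next that $\rho<\frac14\log(1/t_n)$. Then $B$ contains a ball of radius $\min(R,1)$ inside $B(0,\rho+2)$, where $f_0\geqslant e^{-2\rho}/C\geqslant t_n^{1/2}/C$. It follows that $R=O(t_n^{1/(2p)})$, and the same bound holds because $\iota$ is Lipschitz. Lemma \ref{l1}, applied without noise to the coordinates of $\iota$, now gives
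\[
\Gamma_n=\sup_{x\in\R^p}\Big\Vert\sum_iW_{n,i}(x)\iota(X_i)-\iota(x)\Big\Vert=O_{a.s.}(1/\log n).
\]

We finish with Korovkin's argument \cite{korovkin60}. Since $\Vert\iota\Vert=1$,
\[
\sum_iW_{n,i}(x)\,d(X_i,x)^2=2\Big\langle\iota(x),\ \iota(x)-\sum_iW_{n,i}(x)\iota(X_i)\Big\rangle\leqslant2\Gamma_n.
\]
By Taylor's formula and Jensen's inequality, $\vert\sum_iW_{n,i}(x)r(X_i)-r(x)\vert\leqslant C(\Gamma_n+\Gamma_n^{\bar s/2})$ for all $x$ and all $r\in\mathcal{H}_s$. The noise term $\sup_x\vert\sum_iW_{n,i}(x)\varepsilon_i\vert$ is $O_{a.s.}(\delta_n)$, by Lemma \ref{l1} with $r=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}

Let $B=B(x,R)$ satisfy $\mu(B)\leqslant2t_n$. If $B$ misses the compact set of the statement, then $T_Br=r(x)$, either trivially or by \eqref{helm}. Otherwise, by Lemma \ref{l2}, $B$ lies for large $n$ in a fixed compact set, on which $f$ is bounded from below. Then $R^p\leqslant Ct_n$. Taylor's formula and the symmetry of $K$ give
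\[
T_Br=\frac{g(x)\int K+O(R^2)}{f(x)\int K+O(R^2)}=r(x)+O(t_n^{2/p}),
\]
uniformly over these balls. Now \eqref{fast} follows from Lemma \ref{l1}.

Let $f=f_0$. The hypotheses hold for every smooth function that coincides, outside a compact set, with a finite sum $\sum_lc_l\,G(x-z_l)/G(x)$. By \eqref{bessel}, such a function belongs to $C(\D)$, with $r_\infty(u)=\sum_lc_le^{\langle z_l,u\rangle}$. These sums of exponentials are dense in $C(\Sp)$ by the Stone--Weierstrass theorem. Any smooth compactly supported function may be added to $r$, so the family is dense in $C(\D)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t5}}

By Theorem \ref{t1}, $r\in C(\D)$. The derivation of \eqref{M} from Lemma \ref{l1} and \eqref{nt} now gives $\eta(t)=o(1/\log(1/t))$. Here $T_Br=\mu_B(r)$, and the means of $r$ over two concentric balls whose probabilities have ratio $1+O(\eta)$ differ by $O(\eta)$. Hence, uniformly over balls $B$ with center $x$,
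\begin{equation}\label{small}
\mu_B(r)-r(x)=o\big(1/\log(1/\mu(B))\big)\quad\text{as }\mu(B)\rightarrow0.
\end{equation}

Put $L(\rho)=\rho\psi'(\rho)$. For $u\in\Sp$ and $\lambda\in[2,+\infty[$, let $B_\lambda=B(\lambda\rho u,(\lambda-1)\rho)$, and let $B_\infty=\{y:\langle y,u\rangle\geqslant\rho\}$. Write $\mathbb{E}_\lambda$ for the expectation under $\mu_{B_\lambda}$. All estimates below are as $\rho\rightarrow+\infty$, uniformly in $\lambda\in[2,+\infty]$. A point $y$ with $\Vert y\Vert=\rho(1+z)$, making an angle $\theta$ with $u$, belongs to $B_\lambda$ exactly when $z\geqslant0$ and
\[
1-\cos\theta\leqslant\tau(z)=\frac{z}{1+z}\Big(1-\frac{1+z/2}{\lambda}\Big).
\]
As $\tau\rightarrow0$, the spherical cap $\{1-\cos\theta\leqslant\tau\}$ has area equivalent to a constant times $\tau^{(p-1)/2}$, and the mean of $1-\cos\theta$ over it is equivalent to $\frac{p-1}{p+1}\tau$.

Put $\zeta=L(\rho)z$. By regular variation, $\psi(\rho(1+z))-\psi(\rho)\rightarrow\zeta$ for fixed $\zeta$. By Potter's bounds, this difference is at least $\min(\zeta,\zeta^{\beta/2})/C$. By dominated convergence, the law of $\zeta$ under $\mu_{B_\lambda}$ therefore converges to the gamma law with shape $(p+1)/2$, in total variation and with its moments. In the same way,
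\begin{equation}\label{laplace}
\mathbb{E}_\lambda(1-\cos\theta)=\frac{(p-1)(1-1/\lambda)+o(1)}{2L(\rho)},\qquad\mathbb{E}_\lambda\big((1-\cos\theta)^2\big)=O\big(L(\rho)^{-2}\big).
\end{equation}

Since $r_\infty$ is not constant, there is a spherical harmonic $\mathcal{Y}$ of degree $l\geqslant1$ with $\int_\Sp r_\infty\mathcal{Y}=1$. Put $A(\rho)=\int_\Sp r(\rho v)\mathcal{Y}(v)\,dv$, so that $A(\rho)\rightarrow A(+\infty)=1$. By Karamata's theorem, $\psi\sim L/\beta$, and so $\log(1/\mu(B_\lambda))\geqslant L(\rho)/C$. Multiply \eqref{small} for $B_\lambda$ by $\mathcal{Y}(u)$ and integrate over $u$. The Funk--Hecke formula gives
\[
A(\lambda\rho)=\mathbb{E}_\lambda\big(A(\Vert y\Vert)\mathcal{P}_l(\cos\theta)\big)+o(1/L(\rho)).
\]
Here $\mathcal{P}_l$ is the Gegenbauer polynomial (the Chebyshev polynomial if $p=2$) normalized by $\mathcal{P}_l(1)=1$, and the case $\lambda=+\infty$ is obtained by passing to the limit. With $\gamma=(p-1)\mathcal{P}_l'(1)/2>0$, \eqref{laplace} yields
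\[
A(\lambda\rho)-1=\mathbb{E}_\lambda\big(A(\Vert y\Vert)-1\big)-\frac{\gamma(1-1/\lambda)+o(1)}{L(\rho)}.
\]
Subtract the same identity for $\lambda=+\infty$. The two laws of $\Vert y\Vert$ are at total variation distance $o(1)$. With $\omega(\rho)=\sup_{\rho'\geqslant\rho}\vert A(\rho')-1\vert$, we obtain
\begin{equation}\label{rec}
A(\lambda\rho)-1=\frac{\gamma/\lambda+o(1)}{L(\rho)}+o(1)\,\omega(\rho).
\end{equation}

Taking the supremum over $\lambda$ gives $\omega(2\rho)\leqslant C/L(\rho)+o(1)\omega(\rho)$. Since $L(2\rho)/L(\rho)$ is bounded, iteration shows that $\omega(\rho)=O(1/L(\rho))$. For each fixed $\lambda\geqslant2$, \eqref{rec} then gives
\[
L(\lambda\rho)\,\big(A(\lambda\rho)-1\big)\longrightarrow\gamma\,\lambda^{\beta-1}.
\]
The left side is a function of $\lambda\rho$ alone, so its limit cannot depend on $\lambda$. Hence $\beta=1$. \hfill$\square$

\end{document}
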